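# A Deterministic 30-Approximation for Min-Sum k-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Min-Sum $k$-Clustering asks for a partition of a finite metric space into $k$ clusters that minimizes the total distance between points sharing a cluster. Anand, Charikar, Gao, Grandoni, Lee, Sharma and van Wijland recently gave the first constant approximation for this problem. Their algorithm is randomized and has ratio $2.16\times 10^9+\varepsilon$.

We give a deterministic polynomial-time $30$-approximation, which also bounds the integrality gap of the configuration LP by $30$. Both stages of the Lagrangian approach are redesigned: (1) the factor for the Lagrangian relaxation drops from $2\times10^7$ to $8.6$, and (2) the loss in bipoint rounding drops from $108$ to $3.45$. The proofs are self-contained.

## 1 Introduction

An instance of *min-sum $k$-clustering* consists of a set $D$ of $n$ *clients*, rational metric distances $d$ on $D$, and an integer $1\le k\le n$. Distinct clients may be at distance zero. The cost of a cluster $S\subseteq D$ is $\mathsf{cost}(S)=\sum_{i,j\in S}d(i,j)$, summed over ordered pairs. The task is to find a partition $\mathcal S$ of $D$ into $k$ clusters minimizing $\mathsf{cost}(\mathcal S)=\sum_{S\in\mathcal S}\mathsf{cost}(S)$.

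The problem goes back to Sahni and Gonzalez [SG76]. Bartal, Charikar and Raz [BCR01] obtained an $O(\frac1\varepsilon\log^{1+\varepsilon}n)$-approximation, and Behsaz, Friggstad, Salavatipour and Sivakumar [BFSS19] improved it to $O(\log n)$. The dependence on $n$ was removed by Anand, Charikar, Gao, Grandoni, Lee, Sharma and van Wijland [ACG+26]. To our knowledge, their randomized $(2.16\times10^9+\varepsilon)$-approximation is the best earlier polynomial-time result for general metrics and arbitrary $k$. The hardness factor of Cohen-Addad, Karthik and Lee [CKL21] is only $1.415$, which leaves nine orders of magnitude between the bounds.

*Can Min-Sum k-Clustering be approximated within a small constant in polynomial time?*

We close most of this gap, and we do so without randomness.

**Theorem 1.** *Min-sum $k$-clustering has a deterministic polynomial-time $30$-approximation. The guarantee holds relative to the value of the configuration LP.*

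Section 2 outlines the proof.

### 1.1 Further Related Work

Better ratios are known when the number of clusters is small. Guttmann-Beck and Hassin [GH98] obtained ratio $2$ in time $n^{O(k)}$. An approximation scheme for fixed $k$ appears in [VKKR03], and a fixed-parameter one in [KLR+26]. Constant factors were also known when one may use $O(k)$ clusters [BCR01] or discard a small fraction of the clients [BOR21].

The *balanced $k$-median* objective of [BCR01] charges a cluster $C$ the amount $|C|\min_{v\in C}\sum_{j\in C}d(v,j)$. This lies between $\mathsf{cost}(C)/2$ and $\mathsf{cost}(C)$, so Theorem 1 gives a $60$-approximation for that objective.

### 1.2 Challenges in obtaining a small constant

**Lagrangian relaxation.** Like [ACG+26], we follow the framework of Jain and Vazirani [JV01]. The limit on the number of clusters is replaced by a fee $f$ per cluster. One then needs a *Lagrangian multiplier preserving* (LMP) algorithm, which loses no factor on the fees. Searching over $f$ yields two clusterings, one with at most $k$ clusters and one with more. *Bipoint rounding* combines them.

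**Obstacle 1: distances are scaled by cluster sizes.** If $j$ belongs to a cluster $C$, the triangle inequality gives only $d(i,C)\le d(j,C)+|C|\,d(i,j)$, where $d(i,C)$ is the total distance from $i$ to $C$. This is of little use when $C$ is much larger than the optimal cluster containing $i$ and $j$. In [ACG+26], intersecting clusters are forced to differ in size by a factor of $1000$, and the LMP ratio contains the square of that factor.

**Obstacle 2: rerouting is cheap in only one direction.** Merging a large cluster into a small one that overlaps it can be charged to the two input solutions. The opposite merge cannot. Hence the decisions about which clusters to close depend on each other along chains of changing sizes.

## 2 Overview of Our Approach

We write $d(i,S)=\sum_{j\in S}d(i,j)$ and $d(S,T)=\sum_{i\in S}d(i,T)$. For a vector $x$ we write $x(S)=\sum_{j\in S}x_j$. Splitting a cluster never increases the cost, so it is enough to output at most $k$ clusters. The configuration LP has value

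$$
\mathsf{lp}=\min\Big\{\sum_{S\subseteq D}\mathsf{cost}(S)\,y_S\ :\ \sum_{S\ni j}y_S\ge1\ \ \forall j\in D,\quad \sum_S y_S\le k,\quad y\ge0\Big\},
$$

which is at most the optimal cost. It is used only in the analysis.

### 2.1 Overview of the algorithm

We prove the following two theorems. Appendix A.1 derives Theorem 1 from them.

**Theorem 2.** *For every rational $f>0$, one can compute in deterministic polynomial time a partition $\mathcal S$ of $D$ with*

$$
f|\mathcal S|+\mathsf{cost}(\mathcal S)\le kf+8.6\cdot\mathsf{lp}.
$$

**Theorem 3.** *Let $\mathcal S_1,\mathcal S_2$ be partitions of $D$ into $k_1\le k$ and $k_2>k$ clusters, and put $a=\frac{k_2-k}{k_2-k_1}$. One can compute in deterministic polynomial time a partition into at most $k$ clusters whose cost is at most*

$$
3.45\,\big(a\,\mathsf{cost}(\mathcal S_1)+(1-a)\,\mathsf{cost}(\mathcal S_2)\big).
$$

### 2.2 The LMP approximation

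**Idea 1: compute the duals first, then open small sets before large ones.** We fix all dual values before forming any cluster, in the spirit of the radii of Mettu and Plaxton [MP03]. Each client receives a *witness*, a set that certifies its dual value. Witnesses are then opened in order of size, and other clients may join the resulting *groups*.

Suppose a client cannot afford to join any group. Then the members of its witness must be expensive where they currently are, and moving them out saves enough to open the witness. Letting served clients offer their savings is an idea of Jain, Mahdian, Markakis, Saberi and Vazirani [JMM+03].

**Idea 2: a concave price for each group.** A group can grow far beyond the witness that started it, which brings back Obstacle 1. However, a large group can be split at the end, a possibility also exploited in [ACG+26]. We therefore price a group by a concave function of its cost. A reserve held for every member makes the slope of the price shrink as the group grows. This replaces the factor $|C|$ by $3.1$ times the current witness size.

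### 2.3 Bipoint rounding

From [ACG+26] we take two ideas. One is to classify each client by comparing the sizes of its two clusters. The other is to choose a backup for each cluster through a random client.

**Idea 3: the backups form a forest.** Every vertex cover of this forest gives a clustering, and its extra cost is bounded by a linear function of the closed clusters. An elementary induction then finds a cheap vertex cover with at most $k$ vertices.

**Idea 4: a biased, random size comparison.** We can afford a much larger coefficient on $\mathsf{cost}(\mathcal S_2)$ than on $\mathsf{cost}(\mathcal S_1)$. So we compare the ratio of the two cluster sizes with a threshold larger than $1$, and we average over the threshold.

### 2.4 Organization of the paper

Section 3 defines the price of a group. Sections 4 and 5 prove Theorems 2 and 3, respectively. Appendix A combines them.

## 3 Cluster Splitting and Pricing

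We begin with two consequences of the triangle inequality. The second is essentially inequality (31) of [ACG+26].

**Lemma 4.** *For $\emptyset\ne T\subseteq P\subseteq D$,*

$$
\text{(a)}\ \ \frac{|P|}{|T|}\mathsf{cost}(T)\le 2d(T,P),
\qquad
\text{(b)}\ \ \frac{|P|}{|T|}\mathsf{cost}(T)\le \mathsf{cost}(P)-\mathsf{cost}(P\setminus T).
$$

*Proof.* For every $z\in D$, routing each pair of distinct clients of $T$ through $z$ gives

$$
\mathsf{cost}(T)\le 2(|T|-1)\,d(z,T)\le 2|T|\,d(z,T). \tag{1}
$$

Summing over $z\in P$ proves (a). For (b), sum over $z\in P\setminus T$ and use $\mathsf{cost}(P)-\mathsf{cost}(P\setminus T)=\mathsf{cost}(T)+2d(T,P\setminus T)$. ∎

In the rest of this section and in Section 4, we fix $f>0$ and the constants

$$
\lambda=\tfrac65,\qquad \rho=\tfrac{31}{10}.
$$

**Definition 5 (price).** *For $L\ge f$ let*

$$
h(L)=\int_f^L\max\Big\{\frac1\lambda,\ \frac{f+x}{\rho f}\Big\}\,dx .
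$$

*The* price *of a set $C\subseteq D$ is $p(C)=h^{-1}(\mathsf{cost}(C))$.*

The function $h$ is increasing, differentiable and convex. Since $h(f)=0$ and $h'\ge1/\lambda$,

$$
f\le p(C)\le f+\lambda\,\mathsf{cost}(C). \tag{2}
$$

**Lemma 6 (splitting).** *Any nonempty $C\subseteq D$ can be partitioned in polynomial time into a family $\mathcal P$ with $f|\mathcal P|+\mathsf{cost}(\mathcal P)\le p(C)$.*

*Proof.* We first show that $h((2m+1)f)\le m(m+1)f$ for all integers $m\ge0$. This is clear for $m=0$. The two terms in the maximum defining $h$ are equal at $x=\frac{19}{12}f$, so

$$
h(3f)=\Big(\frac{35}{72}+\frac{16-(31/12)^2}{2\rho}\Big)f<1.991f .
$$

For $m\ge2$ we have $h((2m+1)f)-h((2m-1)f)=2(2m+1)f/\rho\le 2mf$, and the claim follows by induction.

Choose $m\ge1$ with $p(C)\in[(2m-1)f,(2m+1)f]$. By the claim, $h(L)\le m(L-mf)$ at both endpoints of this interval. By convexity, the same holds throughout it. Taking $L=p(C)$ gives $mf+\mathsf{cost}(C)/m\le p(C)$.

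If $m\ge|C|$, use singletons. Otherwise apply the greedy rule of [SG76]. Start with $m$ empty parts, and insert each client into the part to which its total distance is smallest. At most a $1/m$ fraction of its total distance to earlier clients stays inside its part. The resulting cost is therefore at most $\mathsf{cost}(C)/m$. ∎

## 4 The LMP approximation

### 4.1 The dual-fitting algorithm

Given values $(\alpha_j)_{j\in D}$, a set $S\subseteq D$, a client $i\in S$ and a center $v\in D$, define

$$
\sigma(i,v,S)=\sum_{j\in S}\Big(\min\{\alpha_j,\ \alpha_i-2\rho|S|\,d(i,j)\}-2\lambda|S|\,d(v,j)\Big). \tag{3}
$$

The minimum represents what $j$ will be able to contribute if $i$ cannot join an existing group. The subtracted terms bound $\lambda\,\mathsf{cost}(S)$ through the center $v$, as in [BCR01].

> **Algorithm 1 (Dual growth).**
>
> Initially every client is active and $\alpha=0$. Raise the values of all active clients at the same rate.
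>
> Whenever an active client $i$ has $\sigma(i,v,S)=f$ for some $v\in D$ and $S\ni i$, make $i$ inactive and record $S_i=S$ as its *witness*. Stop when no client is active.

**Lemma 7.** *Algorithm 1 runs in polynomial time. Its final values satisfy $\sigma(i,v,S)\le f$ for all $v\in D$ and $i\in S\subseteq D$. Moreover, for every $i$ there is a center $v$ with $\sigma(i,v,S_i)=f$.*

*Proof.* Initially every $\sigma$ is at most $0$, and each changes continuously. Thus $\sigma(i,\cdot,\cdot)\le f$ up to the moment when $i$ becomes inactive. This happens by time $f$, because $\sigma(i,i,\{i\})=\alpha_i$. Any $\alpha_j$ that grows afterwards is already at least $\alpha_i$, so it does not affect the minimum in (3). Hence $\sigma(i,\cdot,\cdot)$ never changes again.

To find the next event, enumerate $i$, $v$ and $|S|$. Each summand of (3) is then a function of time with at most two linear pieces, of slopes $1$ and $0$. The best set consists of $i$ and the $|S|-1$ other clients with the largest summands. Its value is piecewise linear with $O(n^2)$ breakpoints, so the first time it reaches $f$ can be computed exactly.

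That time solves a linear equation whose leading coefficient is an integer between $1$ and $n$. A common denominator of the values therefore grows by a factor of at most $n$ per event, and all numbers have polynomial length. ∎

From now on $\alpha$ denotes the final values. The second stage maintains a set $U$ of *uncovered* clients and a partition $\mathcal C$ of $D\setminus U$ into *groups*. While $U\ne\emptyset$, let

$$
s=\min_{i\in U}|S_i|,\qquad \tau=f/s,
$$

and define the *reserve* of each client $j\in D$ by

$$
r_j=\max\Big\{\tau,\ \max_{i\in U}\ \min\{\alpha_j,\ \alpha_i-2\rho s\,d(i,j)\}\Big\}. \tag{4}
$$

When $U=\emptyset$, set $r=0$. As $U$ shrinks, $s$ cannot decrease, so no reserve ever increases. The *account* of a set $C$ is

$$
L(C)=\max\{p(C),\ r(C)-f\}.
$$

> **Algorithm 2 (Forming the clusters).**
>
> Start with $U=D$ and $\mathcal C=\emptyset$. While $U\neq\emptyset$, perform the first applicable step.
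>
> 1. **Join.** If some $i\in U$ with $\alpha_i\ge\tau$ and some $C\in\mathcal C$ satisfy $p(C\cup\{i\})\le L(C)+\alpha_i$, move $i$ from $U$ to $C$.
> 2. **Open.** Choose $i\in U$ with $|S_i|=s$. Remove the clients of $S_i$ from $U$ and from all groups, discard empty groups, and add $S_i$ as a new group.
>
> Finally, split every group using Lemma 6.

Each step covers at least one new client, so there are at most $n$ steps. The test in Step 1 involves at most two square roots of rationals and can be decided exactly in polynomial time.

### 4.2 Overview of the analysis

Theorem 2 follows from the next two lemmas.

**Lemma 8 (dual payments).** *The output $\mathcal S$ of Algorithm 2 satisfies $f|\mathcal S|+\mathsf{cost}(\mathcal S)\le\alpha(D)$.*

**Lemma 9 (dual feasibility).** *Every $O\subseteq D$ satisfies $\alpha(O)\le f+2(\lambda+\rho)\,\mathsf{cost}(O)$.*

*Proof of Theorem 2.* Let $y$ be an optimal LP solution. Since $\alpha\ge0$ and $2(\lambda+\rho)=8.6$,

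$$
f|\mathcal S|+\mathsf{cost}(\mathcal S)\le\alpha(D)\le\sum_O y_O\,\alpha(O)\le kf+8.6\cdot\mathsf{lp}.\qquad∎
$$

### 4.3 Basic properties of witnesses and groups

The first lemma says that a witness collects enough contributions and that its own cost is small.

**Lemma 10.** *Let $S=S_i$, let $m=|S|$, and put $w_j=\min\{\alpha_j,\alpha_i-2\rho m\,d(i,j)\}$ for $j\in S$. Then*

$$
\text{(a)}\ \ w(S)\ge p(S),\qquad \text{(b)}\ \ \alpha_i\ge f/m,\qquad \text{(c)}\ \ \lambda\,\mathsf{cost}(S)\le f.
$$

*Proof.* Choose $v$ with $\sigma(i,v,S)=f$, and let $V=d(v,S)$. Then $w(S)=f+2\lambda mV$. Part (a) follows from (1) and (2), and part (b) follows from $w_j\le\alpha_i$.

Part (c) is trivial for $m=1$, so assume $m\ge2$. Let $b_j=w_j-2\lambda m\,d(v,j)$, so that $b(S)=f$. Removing a client $j\ne i$ from $S$ lowers none of the remaining minima in (3). By Lemma 7,

$$
f\ge\sigma(i,v,S\setminus\{j\})\ge f-b_j+2\lambda\,(V-d(v,j)).
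$$

Thus $b_j\ge2\lambda(V-d(v,j))\ge0$ for each $j\neq i$, and summing gives $b(S\setminus\{i\})\ge2\lambda(m-2)V$.

Next let $j\in S\setminus\{i\}$ be farthest from $i$. We have $w_i-w_j\ge2\rho m\,d(i,j)$. The triangle inequality and $\rho\ge2\lambda$ then give

$$
b_i\ge b_j+2(\rho-\lambda)m\,d(i,j)\ge2\lambda\,d(i,S).
$$

Also $d(i,S)\ge V$, because $\sigma(i,i,S)\le f=\sigma(i,v,S)$. Altogether $f=b(S)\ge2\lambda(m-1)V\ge\lambda\,\mathsf{cost}(S)$, where the last step is (1). ∎

The second lemma describes a group at a moment when no join is possible.

**Lemma 11.** *Suppose Step 1 does not apply. Let $C\in\mathcal C$ and $\mu=h'(L(C))$. For $R\subseteq C$ write $\Delta(R)=\mathsf{cost}(C)-\mathsf{cost}(C\setminus R)$. Then:*

- *(a) $\mu\ge1/\lambda$ and $|C|\le\mu\rho s$.*
- *(b) $2d(i,C)\ge\mu\alpha_i$ for every $i\in U$ with $\alpha_i\ge\tau$.*
- *(c) $L(C)-L(C\setminus R)\ge\min\{r(R),\ \Delta(R)/\mu\}$ for every $R\subseteq C$.*

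*Proof.* Write $L=L(C)$. We have $\mathsf{cost}(C)\le h(L)$, and convexity gives

$$
h(L')\ge h(L)+\mu(L'-L)\ge \mathsf{cost}(C)+\mu(L'-L)\qquad\text{for all }L'\ge f. \tag{5}
$$

(a) The bound $\mu\ge 1/\lambda$ is immediate from Definition 5. Since $f+L\ge r(C)\ge|C|f/s$, we also get $\mu\ge(f+L)/(\rho f)\ge|C|/(\rho s)$.

(b) Client $i$ cannot join $C$, so $\mathsf{cost}(C)+2d(i,C)>h(L+\alpha_i)$. Apply (5) with $L'=L+\alpha_i$.

(c) Applying (5) with $L'=p(C\setminus R)$ gives $p(C\setminus R)\le L-\Delta(R)/\mu$. In addition, $r(C\setminus R)-f\le L-r(R)$. The account $L(C\setminus R)$ is the larger of the two left-hand sides. ∎

### 4.4 Dual Payments

*Proof of Lemma 8.* Consider the potential

$$
\Psi=\alpha(U)+\sum_{C\in\mathcal C}L(C).
$$

Initially $\Psi=\alpha(D)$. At the end $\Psi\ge\sum_{C}p(C)$, which is at least $f|\mathcal S|+\mathsf{cost}(\mathcal S)$ by Lemma 6. So it suffices to show that no step increases $\Psi$. We analyze each step with the reserves held at their values before the step. Updating them afterwards can only lower $\Psi$.

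**Join.** Since $\alpha_i\ge\tau$, we have $r_i\le\alpha_i$. Together with the test in Step 1, this gives $L(C\cup\{i\})\le L(C)+\alpha_i$. Meanwhile $\alpha(U)$ drops by $\alpha_i$.

**Open.** Let $i$ be the chosen client and $S=S_i$, so $|S|=s$. Define $w_j$ as in Lemma 10, and note that $w_j\le r_j$ by (4). Let

$$
H=\{j\in S: r_j>\tau\}.
$$

We claim that every group $C$, with $R=C\cap S$, satisfies

$$
L(C)-L(C\setminus R)\ \ge\ \max\big\{w(R),\ \ r(R\cap H)-\lambda\,\mathsf{cost}(R\cap H)\big\}. \tag{6}
$$

Both terms in the maximum are at most $r(R)$. By Lemma 11(c), it remains to show that both are at most $\Delta(R)/\mu$.

For the first term, sum $d(i,l)\le d(i,j)+d(j,l)$ over $j\in R$ and $l\in C\setminus R$, and add $|R|\,d(i,R)$ to both sides. This gives

$$
|R|\,d(i,C)\le|C|\,d(i,R)+d(R,C\setminus R).
$$

We have $\alpha_i\ge\tau$ by Lemma 10(b). Hence Lemma 11(a) and (b) yield

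$$
\Delta(R)\ge2d(R,C\setminus R)\ge\sum_{j\in R}\big(2d(i,C)-2|C|\,d(i,j)\big)
\ge\mu\sum_{j\in R}\big(\alpha_i-2\rho s\,d(i,j)\big)\ge\mu\,w(R).
$$

For the second term, take $j\in R\cap H$. By (4), some $i'\in U$ has $\alpha_{i'}-2\rho s\,d(i',j)\ge r_j>\tau$. In particular Lemma 11(b) applies to $i'$, and so

$$
2d(j,C)\ge2d(i',C)-2|C|\,d(i',j)\ge\mu r_j .
$$

Summing over $j$,

$$
\Delta(R)\ge\Delta(R\cap H)=2d(R\cap H,C)-\mathsf{cost}(R\cap H)\ge\mu\,r(R\cap H)-\mathsf{cost}(R\cap H).
$$

Dividing by $\mu\ge1/\lambda$ completes the proof of (6).

Removing $S$ from $U$ and from the old groups lowers $\Psi$ by at least

$$
\Theta=\alpha(S\cap U)+\sum_{C\in\mathcal C}\big(L(C)-L(C\setminus S)\big).
$$

The new group adds $L(S)$, so we must show that $\Theta\ge p(S)$ and $\Theta\ge r(S)-f$.

The first bound in (6), together with $w_j\le\alpha_j$ and Lemma 10(a), gives $\Theta\ge w(S)\ge p(S)$.

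Every $j\in H$ has $r_j\le\alpha_j$, and the sets $C\cap H$ are disjoint. The second bound in (6) therefore gives $\Theta\ge r(H)-\lambda\,\mathsf{cost}(H)$. By Lemmas 4(b) and 10(c),

$$
\lambda\,\mathsf{cost}(H)\le\frac{|H|}{s}\,\lambda\,\mathsf{cost}(S)\le\tau|H|.
$$

Clients in $S\setminus H$ have reserve exactly $\tau$, and $\tau s=f$. Thus $\Theta\ge r(H)-\tau|H|=r(S)-f$. ∎

### 4.5 Dual Feasibility

*Proof of Lemma 9.* Assume $O\ne\emptyset$ and let $\Lambda=2\rho|O|$. For $l\in O$ define

$$
\beta_l=\max_{i\in O}\big(\alpha_i-\Lambda\,d(i,l)\big).
$$

Then $\beta_l\ge\alpha_l$, and $\beta_j-\beta_l+\Lambda\,d(l,j)\ge0$ for all $j,l\in O$ by the triangle inequality.

Fix $l$, and let $i$ attain the maximum in $\beta_l$. For each $j\in O$ we have $\alpha_i-\Lambda\,d(i,j)\ge\beta_l-\Lambda\,d(l,j)$. Checking the two arguments of the minimum separately, we obtain

$$
\min\{\alpha_j,\ \alpha_i-\Lambda\,d(i,j)\}\ \ge\ \alpha_j-\big(\beta_j-\beta_l+\Lambda\,d(l,j)\big).
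$$

Substituting this into the inequality $\sigma(i,l,O)\le f$ of Lemma 7 gives

$$
\alpha(O)\le f+\beta(O)-|O|\beta_l+2(\lambda+\rho)|O|\,d(l,O).
$$

Now average over $l\in O$. The $\beta$-terms cancel, and the last term becomes $2(\lambda+\rho)\,\mathsf{cost}(O)$. ∎

## 5 Bipoint Rounding

In this section we prove Theorem 3.

**Notation.** The letter $A$ denotes a cluster of $\mathcal S_1$, and $B$ denotes a cluster of $\mathcal S_2$. Clusters from different partitions are distinct objects even if they contain the same clients. The two clusters containing $j$ are $A(j)$ and $B(j)$, and $\kappa_j=|A(j)|/|B(j)|$.

### 5.1 Partition the clients by owner

Fix a threshold $t>0$. The *owner* of client $j$ is $B(j)$ if $\kappa_j\le t$, and $A(j)$ otherwise. Let $X^\circ\subseteq X$ be the set of clients owned by a cluster $X$.

Every cluster $X$ with $X^\circ\neq\emptyset$ selects an *anchor* in $X^\circ$. Its *parent* $\pi(X)$ is the other cluster containing the anchor. The threshold and the anchors will be chosen in Section 5.4.

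The edges $\{X,\pi(X)\}$ form a bipartite forest on $\mathcal S_1\cup\mathcal S_2$. To see this, give $A$ the rank $|A|$ and $B$ the rank $t|B|$. Passing to a parent never raises the rank, and it strictly lowers the rank when leaving $\mathcal S_1$. So there is no directed cycle. Since every vertex has at most one parent, there is no undirected cycle either.

For every cluster $Y$, let

$$
Z_Y=\bigcup_{X:\ \pi(X)=Y}X^\circ ,
$$

and let $\chi(Y)$ be the sum of $d(j,l)$ over ordered pairs $j,l\in Z_Y$ with different owners. For $A\in\mathcal S_1$ put $A^+=A^\circ\cup Z_A$. The sets $A^+$ partition $D$.

### 5.2 An overview of the final solution

For $F\subseteq\mathcal S_2$, let $N(F)\subseteq\mathcal S_1$ be its set of neighbors in the forest.

> **Algorithm 3 (Client assignments for a given $F$).**
>
> Open the clusters in $(\mathcal S_2\setminus F)\cup N(F)$.
>
> A client $j$ with $B(j)\notin F$ stays in $B(j)$. Any other client is *displaced*. It goes to its owner if the owner is open, and to its owner's parent otherwise.

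The open clusters form a vertex cover of the forest, so every client is sent to an open cluster. Their number is $k_2-(|F|-|N(F)|)$.

To bound the cost, give each client $j\in A^+$ the nonnegative weight

$$
\omega_j=d(j,A^+)+
\begin{cases}
2d(j,\pi(A))+d(j,Z_{\pi(A)}\setminus A^\circ)&\text{if }j\in A^\circ,\\
0&\text{otherwise.}
\end{cases}
$$

Write $\omega(F)=\sum_{B\in F}\omega(B)$. The total weight is

$$
W=\sum_{A}\mathsf{cost}(A^+)+\sum_{B}\big(2d(B,Z_B)+\chi(B)\big). \tag{7}
$$

**Lemma 12.** *The clustering of Algorithm 3 costs at most $\mathsf{cost}(\mathcal S_2)+\omega(F)$.*

*Proof.* An open cluster $A$ receives only displaced clients of $A^+$. Its cost is at most the sum of $d(j,A^+)\le\omega_j$ over these clients.

An open cluster $B$ becomes $B\cup Z$, where $Z\subseteq Z_B$ consists of displaced clients. Its cost is

$$
\mathsf{cost}(B)+\sum_{j\in Z}\big(2d(j,B)+d(j,Z)\big).
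$$

Each $j\in Z$ is owned by some $A$ with $\pi(A)=B$, and $d(j,Z)\le d(j,A^+)+d(j,Z_B\setminus A^\circ)$. So the summand of $j$ is at most $\omega_j$.

Every displaced client is counted once, and the displaced clients have total weight $\omega(F)$. ∎

### 5.3 Choosing the clusters to close

We need a light set $F$ that saves $k_2-k$ clusters. The following lemma provides one.

**Lemma 13.** *Consider a bipartite forest with sides $\mathcal A$ and $\mathcal B$, and nonnegative weights $\omega$ on $\mathcal B$ with total $W$. Let $q,G$ be integers with $0\le q\le G$ and $1\le G\le|\mathcal B|-|\mathcal A|$. One can find in polynomial time a set $F\subseteq\mathcal B$ with*

$$
|F|-|N(F)|\ge q\qquad\text{and}\qquad\omega(F)\le\frac{2q}{G+q}\,W .
$$

*Proof.* We use induction on the number of vertices. If $q=0$, take $F=\emptyset$. If $q=G$, take $F=\mathcal B$. Now assume $0<q<G$.

**Case 1: some $A\in\mathcal A$ has degree at most one.** Delete $A$ and its neighbor, if it has one. Then $|\mathcal B|-|\mathcal A|$ does not decrease and $W$ does not increase. The remaining vertices of $\mathcal B$ keep their neighborhoods, so the set given by induction works.

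**Case 2: some $A\in\mathcal A$ has exactly two neighbors $B,B'$.** Contract $A,B,B'$ into a single vertex of $\mathcal B$ with weight $\omega(B)+\omega(B')$. This preserves $W$ and $|\mathcal B|-|\mathcal A|$, so induction applies. If the resulting set contains the new vertex, replace that vertex by $B$ and $B'$. Both $|F|$ and $|N(F)|$ grow by one, and the weight is unchanged.

**Case 3: every vertex of $\mathcal A$ has degree at least three.** We first find $P\subseteq\mathcal B$ with $|P|\le2$ and $|P|-|N(P)|=1$. If $\mathcal A=\emptyset$, any single vertex will do. Otherwise root a tree that meets $\mathcal A$. Its deepest vertex in $\mathcal A$ has at least two children, all of them leaves, and we let $P$ consist of two of these.

Suppose some $B\in P$ has $\omega(B)\ge W/(G+q)$. Delete $B$ and apply induction with parameters $(q,G-1)$. The resulting set has weight at most

$$
\frac{2q}{G+q-1}\Big(W-\frac W{G+q}\Big)=\frac{2q}{G+q}\,W .
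$$

Otherwise $\omega(P)\le2W/(G+q)$. Delete $P\cup N(P)$, apply induction with parameters $(q-1,G-1)$, and add $P$ to the set obtained. The resulting $F$ satisfies $|F|-|N(F)|\ge q$, and

$$
W-\omega(F)\ge\big(W-\omega(P)\big)\,\frac{G-q}{G+q-2}\ge\frac{G-q}{G+q}\,W .
$$

This is the required bound on $\omega(F)$.

Each case makes one recursive call on a smaller forest, so the procedure runs in polynomial time. ∎

### 5.4 Bounding the expected weight

We now choose the threshold and the anchors so that $W$ is small. For a client $j$ with owner $X$, let $\eta_j=d(j,X^\circ)/|X^\circ|$. Define

$$
Q_A=\sum_{j\in A^\circ}|B(j)|\,\eta_j,\qquad Q_B=\sum_{j\in B^\circ}|A(j)|\,\eta_j .
$$

The calculation in the next lemma adapts that of [ACG+26, Lemma 52].

**Lemma 14.** *Fix $t$, and choose the anchors independently and uniformly. Then*

$$
\mathbb E[W]\le\sum_A\big(\mathsf{cost}(A)+4Q_A\big)+\sum_B\big(\mathsf{cost}(B)+2\,\mathsf{cost}(B\setminus B^\circ)+2Q_B\big).
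$$

*Proof.* Let $X_u$ denote the owner of client $u$, and write $Y'=Y\setminus Y^\circ$ for a cluster $Y$. A cluster has parent $Y$ exactly when its anchor lies in $Y'$. Client $u$ is the anchor of $X_u$ with probability $1/|X_u^\circ|$. For a fixed set $T$, the triangle inequality through $u$ therefore gives

$$
\mathbb E[d(T,Z_Y)]=\sum_{u\in Y'}\frac{d(T,X_u^\circ)}{|X_u^\circ|}\le d(T,Y')+|T|\,\eta(Y').
$$

Similarly, by independence and the triangle inequality through $u$ and $v$,

$$
\mathbb E[\chi(Y)]=\sum_{\substack{u,v\in Y'\\X_u\ne X_v}}\frac{d(X_u^\circ,X_v^\circ)}{|X_u^\circ||X_v^\circ|}
\le\sum_{u,v\in Y'}\big(\eta_u+d(u,v)+\eta_v\big)=\mathsf{cost}(Y')+2|Y'|\,\eta(Y').
$$

We apply these bounds to the two sums in (7). For the first sum, expand

$$
\mathsf{cost}(A^+)=\mathsf{cost}(A^\circ)+2d(A^\circ,Z_A)+\chi(A)+\sum_{B:\,\pi(B)=A}\mathsf{cost}(B^\circ).
$$

Taking expectations and summing over $A$,

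$$
\mathbb E\Big[\sum_A\mathsf{cost}(A^+)\Big]\le\sum_A\big(\mathsf{cost}(A)+2|A|\,\eta(A')\big)+\sum_B\mathsf{cost}(B^\circ).
$$

For the second sum,

$$
\mathbb E[2d(B,Z_B)+\chi(B)]\le2d(B,B')+\mathsf{cost}(B')+4|B|\,\eta(B').
$$

Now $\mathsf{cost}(B^\circ)+2d(B,B')+\mathsf{cost}(B')=\mathsf{cost}(B)+2\,\mathsf{cost}(B')$. Regrouping clients by owner gives $\sum_A|A|\,\eta(A')=\sum_BQ_B$ and $\sum_B|B|\,\eta(B')=\sum_AQ_A$. The lemma follows. ∎

The next lemma bounds the terms $Q_A$ and $Q_B$ on average over the threshold.

**Lemma 15.** *Let $X$ be a cluster whose clients carry numbers $x_j>0$. Put $X_y=\{j\in X:x_j\le y\}$ and*

$$
\phi(y)=\frac{|X|}{|X_y|}\,\mathsf{cost}(X_y),\qquad Q(y)=\frac{|X|}{|X_y|}\sum_{j\in X_y}x_j\,d(j,X_y),
$$

*where both are zero if $X_y=\emptyset$. If $z_0>0$ and $\ln(z/z_0)$ is uniform on $[0,2]$, then*

$$
\mathbb E[Q(z)]\le\frac14\int_{z_0}^{e^2z_0}\phi(y)\ln\frac y{z_0}\,dy .
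$$

*Proof.* For $j\in X_z$ we have $x_j=z-\int_0^z\mathbf 1[j\in X_y]\,dy$. If $X_z\neq\emptyset$, Lemma 4(a) gives

$$
Q(z)=z\phi(z)-\int_0^z\frac{|X|}{|X_z|}\,d(X_y,X_z)\,dy\le z\phi(z)-\frac12\int_{z_0}^z\phi(y)\,dy .
$$

If $X_z=\emptyset$, the resulting bound holds with both sides zero.

The variable $z$ has density $1/(2z)$ on $[z_0,e^2z_0]$, and $\Pr[z>y]=1-\frac12\ln(y/z_0)$ on that interval. After taking expectations, the coefficient of $\phi(y)$ is

$$
\tfrac12-\tfrac12\big(1-\tfrac12\ln(y/z_0)\big)=\tfrac14\ln(y/z_0).\qquad∎
$$

**Lemma 16.** *One can find in deterministic polynomial time a threshold and anchors such that*

$$
W\le1.7\,\mathsf{cost}(\mathcal S_1)+8.4\,\mathsf{cost}(\mathcal S_2).
$$

*Proof.* Let $t_0=5/3$, and draw $t$ so that $\ln(t/t_0)$ is uniform on $[0,2]$. We bound the expectation of each summand in Lemma 14. By Lemma 4(b), the function $\phi$ of Lemma 15 satisfies

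$$
0\le\phi(y)\le\mathsf{cost}(X)-\mathsf{cost}(X\setminus X_y)\le \mathsf{cost}(X). \tag{8}
$$

**The $\mathcal S_1$-clusters.** Apply Lemma 15 with $X=A$, $x_j=1/\kappa_j$, $z=1/t$ and $z_0=1/(e^2t_0)$. With probability one, $X_z=A^\circ$ and $Q(z)=Q_A$. Since $\int_{z_0}^{e^2z_0}\ln(y/z_0)\,dy=(e^2+1)z_0$,

$$
\mathbb E[\mathsf{cost}(A)+4Q_A]\le\Big(1+\frac{1+e^{-2}}{t_0}\Big)\mathsf{cost}(A)\le1.7\,\mathsf{cost}(A).
$$

**The $\mathcal S_2$-clusters.** Apply Lemma 15 with $X=B$, $x_j=\kappa_j$, $z=t$ and $z_0=t_0$. Then $X_z=B^\circ$ and $Q(z)=Q_B$. By (8), the summand of $B$ is at most $3\,\mathsf{cost}(B)-2\phi(t)+2Q(t)$. Its expectation is therefore at most

$$
3\,\mathsf{cost}(B)+\int_{t_0}^{e^2t_0}\phi(y)K(y)\,dy,\qquad\text{where }K(y)=\frac12\ln\frac y{t_0}-\frac1y .
$$

The function $K$ is increasing, with $K(3)<0<K(10/3)<0.05$. Moreover,

$$
\int_{10/3}^{e^2t_0}K(y)\,dy=\frac56\big(e^2+2-2\ln2\big)-(2-\ln2)<5.37 .
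$$

So the positive part of $K$ has integral less than $5.37+0.05/3<5.4$. By (8), the expectation is at most $8.4\,\mathsf{cost}(B)$.

**Derandomization.** We have shown that the claimed bound holds for $\mathbb E[W]$. The owners depend on $t$ only through the set $\{j:\kappa_j\le t\}$, so there are at most $n+1$ cases to try.

In each case, (7) is a sum of terms $d(j,l)$ multiplied by coefficients that depend on at most two anchors. All conditional expectations of $W$ can thus be computed exactly in polynomial time. Choose the case with the smallest expectation. Then fix the anchors one at a time without increasing the conditional expectation. ∎

### 5.5 Putting things together

*Proof of Theorem 3.* Write $c_1=\mathsf{cost}(\mathcal S_1)$ and $c_2=\mathsf{cost}(\mathcal S_2)$. Build the forest using Lemma 16. Apply Lemma 13 with $\mathcal A=\mathcal S_1$, $\mathcal B=\mathcal S_2$, $q=k_2-k$ and $G=k_2-k_1$, and run Algorithm 3 on the resulting $F$.

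This opens at most $k$ clusters. Since $a=q/G$, Lemma 12 bounds the cost by

$$
c_3=c_2+x\,(1.7c_1+8.4c_2),\qquad\text{where }x=\frac{2a}{1+a}.
$$

We return the cheaper of this clustering and $\mathcal S_1$.

If $3.45a\ge1$, then $\mathcal S_1$ already meets the required bound. Otherwise $1.7x\le3.45a<1$, so

$$
\xi=\frac{1-3.45a}{1-1.7x}
$$

lies in $(0,1]$. Therefore

$$
\min\{c_1,c_3\}\le(1-\xi)c_1+\xi c_3=3.45a\,c_1+\frac{(1-3.45a)(1+17.8a)}{1-2.4a}\,c_2 .
$$

It remains to check that the coefficient of $c_2$ is at most $3.45(1-a)$. Since $1-2.4a>0$, this is equivalent to

$$
69.69a^2-26.08a+2.45\ge0 .
$$

This holds for every $a$, because $26.08^2<681<4\cdot69.69\cdot2.45$. ∎

## References

[ACG+26] A. Anand, M. Charikar, R. Gao, F. Grandoni, E. Lee, A. Sharma and E. van Wijland. "A Constant Approximation for Min-sum k-Clustering". Manuscript, November 2026.

[BCR01] Y. Bartal, M. Charikar and D. Raz. "Approximating min-sum k-clustering in metric spaces". In: *STOC* 2001, pp. 11–20.

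[BFSS19] B. Behsaz, Z. Friggstad, M. R. Salavatipour and R. Sivakumar. "Approximation Algorithms for Min-Sum k-Clustering and Balanced k-Median". In: *Algorithmica* 81.3 (2019), pp. 1006–1030.

[BOR21] S. Banerjee, R. Ostrovsky and Y. Rabani. "Min-Sum Clustering (With Outliers)". In: *APPROX/RANDOM* 2021, 16:1–16:16.

[CKL21] V. Cohen-Addad, Karthik C. S. and E. Lee. "On Approximability of Clustering Problems Without Candidate Centers". In: *SODA* 2021, pp. 2635–2648.

[GH98] N. Guttmann-Beck and R. Hassin. "Approximation algorithms for min-sum p-clustering". In: *Discrete Applied Mathematics* 89 (1998), pp. 125–142.

[JMM+03] K. Jain, M. Mahdian, E. Markakis, A. Saberi and V. V. Vazirani. "Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP". In: *J. ACM* 50.6 (2003), pp. 795–824.

[JV01] K. Jain and V. V. Vazirani. "Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation". In: *J. ACM* 48.2 (2001), pp. 274–296.

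[KLR+26] Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn and S. Zhou. "A Fixed Parameter Sublinear Time Approximation Scheme for Metric Min-Sum Clustering". 2026. arXiv:2610.15148.

[MP03] R. R. Mettu and C. G. Plaxton. "The online median problem". In: *SIAM J. Comput.* 32.3 (2003), pp. 816–832.

[SG76] S. Sahni and T. F. Gonzalez. "P-Complete Approximation Problems". In: *J. ACM* 23.3 (1976), pp. 555–565.

[VKKR03] W. Fernandez de la Vega, M. Karpinski, C. Kenyon and Y. Rabani. "Approximation schemes for clustering problems". In: *STOC* 2003, pp. 50–58.

## A Omitted Proofs

### A.1 Proof of Theorem 1

We use the binary search of [JV01]. If $k=1$, the only clustering has cost $\mathsf{lp}$, since the LP forces $y_D=1$. If no $k+1$ clients are at pairwise positive distances, grouping co-located clients gives cost zero.

Otherwise $2\le k<n$. Let $T$ be a set of $k+1$ clients at pairwise positive distances, and let $\delta$ be the smallest positive distance in the instance. Every $S\subseteq D$ has $\mathsf{cost}(S)\ge\delta(|S\cap T|-1)$. Summing against an optimal LP solution gives $\mathsf{lp}\ge\delta((k+1)-k)=\delta$.

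We maintain two pairs $(\mathcal S_1,f_1)$ and $(\mathcal S_2,f_2)$, each satisfying the inequality of Theorem 2. They also satisfy $f_2<f_1$ and $k_1=|\mathcal S_1|\le k<k_2=|\mathcal S_2|$. Initially $\mathcal S_1=\{D\}$ with $f_1=\mathsf{cost}(D)$, and $\mathcal S_2$ consists of singletons with $f_2=0$.

In each round, apply Theorem 2 at $(f_1+f_2)/2$. The result replaces the first pair if it has at most $k$ clusters, and the second pair otherwise. After polynomially many rounds, $f_1-f_2\le\delta/(20n)$.

Let $a=(k_2-k)/(k_2-k_1)$. Then $a(k-k_1)=(1-a)(k_2-k)\le n$. Averaging the two inequalities with weights $a$ and $1-a$ gives

$$
a\,\mathsf{cost}(\mathcal S_1)+(1-a)\,\mathsf{cost}(\mathcal S_2)\le8.6\cdot\mathsf{lp}+n(f_1-f_2)\le8.65\cdot\mathsf{lp}.
$$

Theorem 3 now returns at most $k$ clusters of total cost at most $3.45\cdot8.65\cdot\mathsf{lp}\le30\cdot\mathsf{lp}$. Splitting off singletons until there are exactly $k$ clusters does not increase the cost. ∎
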